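\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{{Theorem}}
\newtheorem{lemma}[theorem]{{Lemma}}
\newtheorem{definition}{{Definition}}
\newtheorem{remark}{{Remark}}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\btau}{\boldsymbol{\tau}}

\begin{document}
\title{A Short Proof of the Stability Theorem for Dynamic Conjectures in Random Access Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su and van der Schaar studied random access networks whose nodes hold
linear conjectures about one another and update their transmission
probabilities by best response or by gradient play with a small
stepsize. Their main theorem states that, in a single cell, every
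Pareto-inefficient throughput vector is achieved at a locally stable
conjectural equilibrium, where nodes with zero throughput must be
allowed an infinite belief slope. It also states that, with more than
two nodes, every Pareto-optimal profile of positive probabilities is
such an equilibrium. This paper gives a short, self-contained proof.
After rescaling, either algorithm replaces the deviation of a node,
to first order, by an average of that deviation and the negatives of
the others. Stability on the Pareto boundary then reduces to the fact
that three nonzero numbers cannot be pairwise opposite. One argument
covers both algorithms and both kinds of operating points, and no
determinant is computed. The argument also yields an exact
graph-theoretic stability test for the weighted proportionally fair
points of ad-hoc networks in which every node interferes with some
other node.
\end{abstract}

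\section{Introduction}
Devices that share a random access channel have to restrain
themselves. Each of them gains by transmitting more often, but if two
of them always transmit, no packet gets through. Restraint becomes
rational once a device expects its competitors to react to its
behavior. The steady states of play under such expectations are known
as conjectural equilibria (CE) \cite{Wellman}.

Su and van der Schaar \cite{SvdS} applied this concept to random
access with linear beliefs and proposed two learning algorithms, best
response and gradient play. Their main result \cite[Theorem 7]{SvdS}
says that suitable beliefs make essentially the whole throughput
region of a single cell locally stable. Its most laborious part
concerns the Pareto boundary, where their norm estimates stop being
strict and they turn to the characteristic polynomial of the Jacobian
matrix.

This paper makes two contributions. First, we reprove that theorem,
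stated below as Theorem \ref{th:main}, by elementary means. Instead
of locating the eigenvalues, we ask when the norm estimate holds with
equality. This requires the rescaled deviations of every two nodes to
be opposite, which is impossible for three nodes. The facts that we
need about the Pareto boundary are also proven in a few lines, so no
earlier result on random access is used. Second, we apply the same
argument to ad-hoc networks, where the stability of Pareto-optimal
points was tested numerically in \cite{SvdS}. If every node
interferes with some other node, we show that the stability of the
weighted proportionally fair points depends only on the interference
graph.

Section II describes the model, discusses earlier work, and defines
CE. Section III recalls the two algorithms and proves the theorem.
Section IV treats ad-hoc networks, and Section V concludes.

\section{Network Model and Conjectural Equilibrium}
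This section fixes the notation and identifies the earlier ideas on
which the proof draws.

\subsection{The Random Access Model}
A single cell contains the nodes $1,\ldots,K$. Node $k$ transmits in
each slot with probability $p_k$, independently of the others. For a
profile $\bp\in P=[0,1]^K$, let
\begin{equation}\label{eq:model}
s_k(\bp)=\prod_{i\neq k}(1-p_i),\qquad
u_k(\bp)=p_k\,s_k(\bp),\qquad
\sigma(\bp)=\sum_{k=1}^K p_k .
\end{equation}
These are the probability that node $k$ finds the channel free, its
throughput, and the total load. The throughput region is
$\mathscr{T}=\{\bu(\bp):\bp\in P\}$. Inequalities between vectors are
componentwise. A profile $\bq$ \emph{dominates} $\bp$ if
$\bu(\bq)\geq\bu(\bp)$ and $\bu(\bq)\neq\bu(\bp)$. We call $\bp$ and
$\bu(\bp)$ \emph{Pareto-inefficient} if some $\bq\in P$ dominates
$\bp$, and \emph{Pareto-optimal} otherwise.

\subsection{Existing Results}
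The proof in \cite{SvdS} has several parts. For $\sigma<1$, best
response is handled by Gershgorin's theorem and gradient play by a
weighted maximum norm. The description of the Pareto boundary by
$\sigma=1$ is quoted from Massey and Mathys \cite{Massey}, and the
inefficient points are reached by shrinking that boundary
continuously to the origin. For $\sigma=1$, the characteristic
polynomial is computed and its roots are interlaced with the poles of
a rational function. Cases are distinguished according to whether
some $p_k$ exceeds $1/2$ and whether some of the $p_k$ coincide. This
computation is written out for best response only. The sequel
\cite{Linear} uses the same determinant method for a related class of
games. We know of no other proof of the theorem.

Our ingredients have the following sources. The scaling by
$p_k(1-p_k)$ comes from the treatment of gradient play for $\sigma<1$
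in \cite[Theorem 4]{SvdS}. Examining the case of equality at a
largest coordinate of an eigenvector is a classical device; see
Taussky \cite{Taussky}. The characterization of Pareto optimality in
Lemma \ref{lm:pareto} is known \cite{Massey}. Our proof of it moves
along the tangent to a curve of profiles used by Xie, Walsh, and
Weber \cite{Xie}, and uses the weighted proportional fairness
objective \cite{Kar,Gupta}. Selecting the least profile that meets
given throughput targets is familiar from Aloha games \cite{Lyu}.
What we add is the observation that the case of equality replaces the
entire spectral computation, for both algorithms at once.

\subsection{Linear Beliefs and Conjectural Equilibrium}
Node $k$ believes that, if it transmits with probability $x$, it will
find the channel free with probability
\begin{equation}\label{eq:belief}
\tilde s_k(x)=\bar s_k-a_k(x-\bar p_k).
\end{equation}
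Here $(\bar s_k,\bar p_k)$ is a reference point and $a_k>0$ is the
\emph{slope} of the belief.

\begin{definition}
A profile $\bp$ is a \emph{CE} for the beliefs (\ref{eq:belief}) if,
for every $k$, we have $\tilde s_k(p_k)=s_k(\bp)$ and $p_k$ maximizes
$x\,\tilde s_k(x)$ over $x\in[0,1]$.
\end{definition}

Given $\bp\in(0,1)^K$, we follow \cite{SvdS} and choose
\begin{equation}\label{eq:slope}
\bar s_k=s_k(\bp),\qquad \bar p_k=p_k,\qquad a_k=s_k(\bp)/p_k .
\end{equation}
Then $\tilde s_k(p_k)=s_k(\bp)$ and $x\,\tilde s_k(x)=a_kx(2p_k-x)$,
so $\bp$ is a CE.

\section{Stability of Conjecture-based Learning}
In this section, we put the two algorithms in a common form, prove a
stability criterion for that form, and apply it to the throughput
region.

\subsection{The Two Learning Algorithms}
The slopes stay fixed, and each node uses its latest observation and
action as its reference point. Best response and gradient play
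(Algorithms 1 and 2 of \cite{SvdS}) are the simultaneous updates
\begin{equation}\label{eq:algs}
p_k\mapsto\Big[\frac{p_k}{2}+\frac{s_k(\bp)}{2a_k}\Big]_0^1
\qquad\text{and}\qquad
p_k\mapsto\Big[p_k+\gamma\big(s_k(\bp)-a_kp_k\big)\Big]_0^1 ,
\end{equation}
where $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$. As in
\cite{SvdS}, the stepsize $\gamma>0$ is small. We need only
$\gamma a_k<1$ for all $k$. Both updates then have the form
\begin{equation}\label{eq:update}
p_k\mapsto\Big[(1-c_k)\,p_k+c_k\,\frac{s_k(\bp)}{a_k}\Big]_0^1,
\qquad 0<c_k<1,
\end{equation}
with $c_k=1/2$ and $c_k=\gamma a_k$, respectively.

\begin{definition}
A CE is \emph{stable} for an update if it is a fixed point at which
the Jacobian matrix $\bJ$ of the update has spectral radius
$\rho(\bJ)<1$.
\end{definition}

This is the notion used in \cite{SvdS}. It implies geometric
convergence from all nearby initial profiles.

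If $p_k=0<s_k(\bp)$, the rule (\ref{eq:slope}) gives $a_k=\infty$,
and the optimal action of node $k$ is $0$. We call such a node
\emph{silent}. It places no constraint on $\gamma$, and its two
updates are read as $p_k\mapsto p_k/2$ and $p_k\mapsto0$, the limits
of (\ref{eq:algs}) for $p_k>0$. Its row of $\bJ$ is zero apart from
the diagonal entry $1/2$ or $0$. Silent nodes can therefore be
deleted from the network without affecting stability. Remark
\ref{rm:silent} shows that the theorem of \cite{SvdS} has to be read
with infinite slopes allowed.

\subsection{Local Stability}
\begin{lemma}\label{lm:stable}
Let $\bp\in P$ have positive coordinates. Suppose that
$\sigma(\bp)<1$, or that $\sigma(\bp)=1$ and $K>2$. Then, with the
beliefs (\ref{eq:slope}), $\bp$ is a stable CE for every update of
the form (\ref{eq:update}).
\end{lemma}

\emph{Proof}: The hypotheses give $\bp\in(0,1)^K$. Hence $\bp$ is a
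CE and a fixed point, and the truncation is inactive near $\bp$.
Since $s_k(\bp)/a_k=p_k$, the Jacobian matrix has the entries
\begin{equation}\label{eq:jac}
J_{kk}=1-c_k,\qquad J_{ki}=-\frac{c_kp_k}{1-p_i}\quad(i\neq k).
\end{equation}
Suppose that it has an eigenvalue $\lambda\in\mathbb{C}$ with
$|\lambda|\geq1$. Write the coordinates of an eigenvector as
$p_k(1-p_k)y_k$, with $\max_k|y_k|=1$. The eigenvalue equation
becomes
\begin{equation}\label{eq:avg}
\lambda y_k=(1-c_k)\,y_k+\sum_{i\neq k}\frac{c_kp_i}{1-p_k}\,(-y_i).
\end{equation}
The right side combines the points $y_k$ and $-y_i$ of the closed
unit disc with positive weights, whose total is
$1-c_k(1-\sigma(\bp))/(1-p_k)\leq1$. Such a combination has modulus
less than $1$ unless the total is $1$ and all the points coincide.
Therefore,
\begin{equation}\label{eq:opposite}
|y_k|=1\quad\Longrightarrow\quad
\sigma(\bp)=1\ \text{ and }\ y_i=-y_k\ \text{ for all } i\neq k .
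\end{equation}
Some $k$ has $|y_k|=1$. It follows that $\sigma(\bp)=1$, so $K>2$,
and that every $y_i$ has modulus $1$. Thus (\ref{eq:opposite})
applies to every index and gives $y_1=-y_2=y_3=-y_1$, contradicting
$|y_1|=1$. $\blacksquare$

\subsection{Stable Points of the Throughput Region}
It remains to relate the load to Pareto optimality.

\begin{lemma}\label{lm:pareto}
Let $\bp\in P$.
\begin{itemize}
\item[(a)] If $\sigma(\bp)>1$, then $\bp$ is dominated by some
$\bq\in P$ with $\sigma(\bq)<\sigma(\bp)$.
\item[(b)] If $\sigma(\bp)=1$, then $\bp$ is Pareto-optimal.
\end{itemize}
\end{lemma}

\emph{Proof}: (a) If $\bu(\bp)=\mathbf{0}$, take
$\bq=(1,0,\ldots,0)$. Otherwise, put $q_i=p_i-\epsilon p_i(1-p_i)$
with $0\leq\epsilon\leq1$, so that $\mathbf{0}\leq\bq\leq\bp$. Since
$1-q_i=(1-p_i)(1+\epsilon p_i)$, we have
\begin{displaymath}
u_k(\bq)=u_k(\bp)\big(1-\epsilon(1-p_k)\big)\prod_{i\neq k}(1+\epsilon p_i)
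=u_k(\bp)\big(1+\epsilon(\sigma(\bp)-1)+O(\epsilon^2)\big).
\end{displaymath}
Hence $\bq$ dominates $\bp$ for small $\epsilon>0$. In particular
$\bq\neq\bp$, and so $\sigma(\bq)<\sigma(\bp)$.

(b) Since $\sum_{i\neq k}p_i=1-p_k$, every $\bq\in P$ satisfies, with
$0^0=1$,
\begin{displaymath}
\prod_{k=1}^K u_k(\bq)^{p_k}=\prod_{k=1}^K q_k^{\,p_k}(1-q_k)^{1-p_k}.
\end{displaymath}
The function $x^{p_k}(1-x)^{1-p_k}$ on $[0,1]$ attains its positive
maximum only at $x=p_k$. Hence $\bu(\bq)\geq\bu(\bp)$ forces
$\bq=\bp$. $\blacksquare$

\begin{theorem}[Su and van der Schaar]\label{th:main}
Consider best response and gradient play with the beliefs
(\ref{eq:slope}), and with any stepsize $\gamma>0$ such that
$\gamma a_k<1$ for every finite slope $a_k$.
\begin{itemize}
\item[(i)] For every $K$, each Pareto-inefficient
$\btau\in\mathscr{T}$ equals $\bu(\bp)$ for a profile $\bp$ that is a
stable CE for both algorithms. The silent nodes are exactly those
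with $\tau_k=0$.
\item[(ii)] If $K>2$, each Pareto-optimal profile $\bp$ with positive
coordinates is a stable CE for both algorithms.
\end{itemize}
\end{theorem}

\emph{Proof}: (i) Let $\bp$ minimize $\sigma$ on the nonempty compact
set $\{\bq\in P:\bu(\bq)\geq\btau\}$. If $u_k(\bp)>\tau_k$ for some
$k$, we could lower $p_k$ slightly and stay in this set, because
doing so hurts no other node. Hence $\bu(\bp)=\btau$. Lemma
\ref{lm:pareto}(a) and minimality exclude $\sigma(\bp)>1$. Lemma
\ref{lm:pareto}(b) and inefficiency exclude $\sigma(\bp)=1$. Thus
$\sigma(\bp)<1$. In particular every $s_k(\bp)$ is positive, so
$p_k=0$ exactly when $\tau_k=0$. Delete these silent nodes and apply
Lemma \ref{lm:stable} to the remaining ones, if there are any.

(ii) Lemma \ref{lm:pareto}(a) gives $\sigma(\bp)\leq1$, so Lemma
\ref{lm:stable} applies. $\blacksquare$

\begin{remark}
The condition $K>2$ in (ii) is necessary. If $K=2$ and $\bp$ is
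positive with $p_1+p_2=1$, then $\by=(1,-1)$ solves (\ref{eq:avg})
with $\lambda=1$.
\end{remark}

\begin{remark}\label{rm:silent}
Infinite slopes, which are implicit in \cite{SvdS}, cannot be avoided
in (i) when $\btau$ has a zero coordinate. Indeed, a CE with finite
slopes satisfies $p_i=\min\{s_i(\bp)/a_i,1\}$ for all $i$. If
$u_k(\bp)=0$, this gives $s_k(\bp)=0$, so $p_j=1$ for some $j$. Then
$s_i(\bp)=0$ and $p_i=0$ for all $i\neq j$, and $\bp$ is
Pareto-optimal by Lemma \ref{lm:pareto}(b).
\end{remark}

\section{Extension to Ad-hoc Networks}
This section is a by-product and is not needed for Theorem
\ref{th:main}. In an ad-hoc network, node $k$ suffers interference
only from a set $I_k$ of other nodes, and
$s_k(\bp)=\prod_{i\in I_k}(1-p_i)$. Let $O_k=\{i:k\in I_i\}$ be the
set of nodes with which $k$ interferes. For weights $\omega_k>0$, the
weighted proportionally fair profile, which maximizes
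$\sum_k\omega_k\log u_k$ and is thus Pareto-optimal, is
\cite{Gupta}
\begin{equation}\label{eq:pf}
p_k=\frac{\omega_k}{\omega_k+W_k},\qquad W_k=\sum_{i\in O_k}\omega_i .
\end{equation}
In the best response simulations of \cite[Section V]{SvdS}, such
profiles always had $\rho(\bJ)\leq1$, and equality was observed for
networks containing an isolated pair of mutually interfering nodes.
The next theorem proves the inequality and finds all the cases of
equality, provided that no $O_k$ is empty. Its criterion is the
familiar one for a Markov chain to have the eigenvalue $-1$.

\begin{theorem}\label{th:adhoc}
Suppose that $O_k\neq\emptyset$ for all $k$. Let $\bJ$ be the
Jacobian matrix of an update (\ref{eq:update}) at the profile
(\ref{eq:pf}), with the beliefs (\ref{eq:slope}). Then
$\rho(\bJ)\leq1$. Equality holds if and only if there are disjoint
nonempty sets of nodes $A$ and $B$ such that $O_k\subseteq B$ for all
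$k\in A$ and $O_k\subseteq A$ for all $k\in B$.
\end{theorem}

\emph{Proof}: We have $\bp\in(0,1)^K$. The entries of $\bJ$ are given
by (\ref{eq:jac}), except that $J_{ki}=0$ for
$i\notin I_k\cup\{k\}$. Let $\bJ^{T}$ act on the vector with
coordinates $\omega_ky_k/(c_kp_k)$. Since
$p_k/(1-p_k)=\omega_k/W_k$, this shows that $\bJ^{T}$ is similar to
the matrix $\bL$ defined by
\begin{displaymath}
(\bL\by)_k=(1-c_k)\,y_k+\sum_{i\in O_k}\frac{c_k\omega_i}{W_k}\,(-y_i).
\end{displaymath}
The weights are positive and total $1$, so
$\rho(\bJ)=\rho(\bL)\leq1$.

Suppose that $\bL\by=\lambda\by$ with $|\lambda|=1$ and
$\by\neq\mathbf{0}$. Scale $\by$ so that a coordinate of largest
modulus equals $1$. As in Lemma \ref{lm:stable}, $|y_k|=1$ implies
$y_i=-y_k$ for all $i\in O_k$. Hence $A=\{k:y_k=1\}$ and
$B=\{k:y_k=-1\}$ are as required.

Conversely, given $A$ and $B$, the rows of $\bL$ indexed by $A\cup B$
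vanish outside the columns indexed by $A\cup B$, so $\bL$ is block
triangular. The diagonal block on $A\cup B$ fixes the vector that
equals $1$ on $A$ and $-1$ on $B$. Thus $1$ is an eigenvalue of
$\bL$. $\blacksquare$

\begin{remark}
Suppose that interference is symmetric, i.e. $I_k=O_k$ for all $k$,
and that no node is isolated. Then the profile (\ref{eq:pf}) is a
stable CE exactly when every connected component of the interference
graph contains an odd cycle. For a single cell the graph is complete,
and this is the condition $K>2$.
\end{remark}

\section{Conclusion}
We have derived the stability theorem of Su and van der Schaar from
two short lemmas. One reads the linearized dynamics as an averaging
rule with a change of sign, and the other compares Pareto optimality
with the total load. The averaging rule explains why three nodes are
needed on the Pareto boundary. It also decides the stability of the
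weighted proportionally fair points of ad-hoc networks in which every
node interferes with another. All these results concern local
stability, and we make no claim about convergence from distant
initial profiles.

\end{document}
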